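\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{delivery}{Delivery Strategy}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Optimal Cascaded Coded Distributed Computing with Almost the Fewest Files When $r=s$ Divides $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), $K$ workers compute $Q$ functions of $N$ files. Each file is mapped by $r$ workers, each function is reduced by $s$ workers, and all workers store equally many files. For $r=s$, Cheng, Wu, Li and Wu used combinatorial designs to reach the asymptotically optimal communication load $1/2$ with few files, but their designs force $r=\Omega(\sqrt K)$. We show that this restriction can be removed at almost no cost in files. Let $r=s$ divide $K$, fix $\eps>0$, and let $K/r$ be large. We construct binary schemes with load at most $1/2+\eps$ and $Q=K/r$. They use $N\le (K/r)^{1+\eps}$ files as soon as $r$ exceeds a constant depending on $\eps$, and $N=O_\eps(K/r)$ files when $r\ge (K/r)^{\eps}$. Every scheme has $N\ge K/r$, and one-shot delivery needs $N=\Omega(K^2/r^3)$ for any fixed load below $1$. We also prove, for arbitrary encoding of the locally mapped values, that $N=O(K/r)$ keeps the load bounded away from $1/2$ when $r=o(\sqrt K)$. Hence, for $K^{\Omega(1)}\le r=o(\sqrt K)$, load $1/2+o(1)$ is attainable exactly when the number of files per worker is allowed to tend to infinity, however slowly. The constants in the construction are very large.
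\end{abstract}

\section{Introduction}
A MapReduce job can spend much of its time moving intermediate values between workers. Coded distributed computing (CDC), due to Li \emph{et al.} \cite{LMYA}, reduces this traffic by mapping each file several times, so that one coded broadcast serves several workers. In a cascaded $(K,r,s,N,Q)$ system there are $K$ workers, each of the $N$ files is mapped $r$ times, and each of the $Q$ output functions is reduced $s$ times. The communication load $L$ is the number of broadcast bits divided by the total size of the intermediate values.

This paper concerns the case $r=s$. When $r\to\infty$ and $K/r\to\infty$, the best possible load tends to $1/2$ (see \cite{LMYA} and Lemma~\ref{lem-known}). In this regime we call a sequence of schemes \emph{asymptotically optimal} if its load tends to $1/2$. We ask how many files such a sequence needs. Each worker stores $M=Nr/K$ files, so $N\ge K/r$ always holds.

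\subsection{Research Motivation}
The original scheme \cite{LMYA} uses $\binom Kr$ files, and the hypercube scheme \cite{WCJ} uses $(K/r)^r$. The schemes of \cite{JQ,JWZ} use fewer, but their load is close to $1$ or above when $r=s\ll K$. Cheng, Wu, Li and Wu \cite{CWLW} obtained load $(N-1)/(2N)$ from any $t$-design with $N$ points and block size $M$, and a similar load from group divisible designs (GDDs). The block size can be constant, and then $N$ is within a constant factor of $K/r$.

The price is a large computation load $r$. The coded signals in \cite{CWLW} have the form $v_{x,y}\oplus v_{y,x}$, and the sender must store both file $x$ and file $y$. A file shares a worker with at most $rM=Nr^2/K$ files. Accordingly, the $t$-designs have $r^2\ge K$ and the GDDs have $r^2\ge K/2$.

Later work has not avoided this tradeoff. The schemes from almost difference sets in \cite{CLCEL} have $N=K$, but their load approaches $1/2$ only when $r^2\ge(1-o(1))K$. The scheme of Zhang, Wu, Cheng and Wu \cite{ZWCW} allows small $r$ in the neighboring case $r=s+1$, and it uses about $K^2/s$ files. Table~\ref{tab} collects these results. To our knowledge, no earlier scheme with $r=s=o(\sqrt K)$ comes near load $1/2$ with $(K/r)^{1+o(1)}$ files.

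\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.45}
\caption{Existing and new schemes. Here $s=r$ except in \cite{ZWCW}. In the last two rows $C=C(\eps)$ and $K/r\ge C$.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Scheme & Restriction & Files $N$ & Functions $Q$ & Load\\ \hline
\cite{WCJ} & $r\mid K$ & $(K/r)^r$ & $(K/r)^r$ & $\le\frac12+\frac1{4r-2}$\\ \hline
\cite{CWLW} & $t$-design, so $r\ge\sqrt K$ & $MK/r$ & $MK/r$ & $\frac{N-1}{2N}$\\ \hline
\cite{CLCEL} & almost difference set & $K$ & $K$ & $\frac{K-1}{2K}$ or $\frac{K-1}{K}-\frac{r(r-1)}{2K}$\\ \hline
\cite{ZWCW} & $r=s+1$, $s\mid K$ & $K(K/s-1)$ & $K/s$ & $\frac12(1-\frac sK)$\\ \hline\hline
Theorem \ref{th-main}(i) & $r\mid K$, $r\ge C$ & $\le(K/r)^{1+\eps}$ & $K/r$ & $\le\frac12+\eps$\\ \hline
Theorem \ref{th-main}(ii) & $r\mid K$, $r\ge(K/r)^{\eps}$ & $\le CK/r$ & $K/r$ & $\le\frac12+\eps$\\ \hline
\end{tabular}
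\end{table}

\subsection{Contribution and Organization}
We keep the pairing $v_{x,y}\oplus v_{y,x}$ of \cite{CWLW}, and we assign one function to each team of $s$ workers as in \cite{ZWCW}. However, no worker is asked to form the paired XORs. The workers send slightly more XORs of a different kind, each involving few files, and the paired XORs lie in their span. This leads to the following results for $r=s$.

\begin{itemize}
\item For $r\mid K$ and large $K/r$, Theorem~\ref{th-main} gives the last two rows of Table~\ref{tab}. The schemes only XOR whole intermediate values. In particular, $(K/r)^{1+o(1)}$ files suffice for asymptotic optimality, however slowly $r$ grows.
\item Theorem~\ref{th-converse} is an information-theoretic lower bound for every placement and function assignment in the model of Section~\ref{sec-model}. It shows that bounded $M$, which \cite{CWLW} achieves with $r=\Theta(\sqrt K)$, is incompatible with asymptotic optimality when $r=o(\sqrt K)$. For $r\mid K$ and $K^{\Omega(1)}\le r=o(\sqrt K)$, the two theorems show that $M\to\infty$ is necessary and sufficient.
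\item One-shot delivery has load at least $1-Nr^3/K^2$ (Proposition~\ref{pro-oneshot}). So for small $r$ it is essential that receivers combine the messages of several senders.
\end{itemize}

Several ideas in the construction come from other areas. We use the rank lemma of Croot, Lev and Pach \cite{CLP}, in the way Dvir and Edelman \cite{DE} use it for matrix rigidity. We combine Reed--Solomon codes with fast field multiplication \cite{CC}, as is done in multiplicative secret sharing \cite{CCCX}. Playing one characteristic against another goes back at least to Alon \cite{Alon} and, in index coding, to Lubetzky and Stav \cite{LS}.

The closest technique is the labeling of a binary circuit by matrices in another characteristic, with rank measuring the cost of moving data. It comes from OpenAI's integer multiplication construction and is developed for network coding by Li, Li and Liu \cite{LLL}. Transfers that are correct up to a low-rank error are used by Cao \cite{Cao}. These works bound the total cost of a computation with many hops. In CDC nothing is relayed, the overhead must be an arbitrarily small fraction, and all the labels in one signal must have small rank \emph{jointly}. Lemma~\ref{lem-decomp} meets these requirements and is our main technical step.

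Section~\ref{sec-model} fixes the model, and Section~\ref{sec-prelim} introduces the algebraic structure that we use. The results are stated in Section~\ref{sec-main}, the scheme is built in Section~\ref{sec-scheme}, and Section~\ref{sec-conc} concludes. The remaining proofs are in the appendices.

\subsection{Notations}
We write $[a]=\{1,\dots,a\}$. The identity matrix of order $h$ is $I_h$, and $\otimes$ is the Kronecker product. Sets are calligraphic, and matrices over a group algebra are bold.

\section{Problem Formulation}\label{sec-model}
We use the model of \cite{CWLW} with $s=r$. For each function $q\in[Q]$ and file $w\in[N]$ there is an intermediate value (IV) $v_{q,w}\in\F_2^T$. A $(K,r,r,N,Q)$ scheme has three phases.

\begin{itemize}
\item \textbf{Map phase.} File $w$ is stored by a set $\mathcal D_w$ of exactly $r$ workers. Worker $k$ stores a set $\mathcal Z_k$ of exactly $M=Nr/K$ files. Its \emph{local} IVs are the $v_{q,w}$ with $q\in[Q]$ and $w\in\mathcal Z_k$.
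\item \textbf{Shuffle phase.} Function $q$ is assigned to a set $\mathcal A_q$ of exactly $r$ workers, and $\mathcal Q_k=\{q:k\in\mathcal A_q\}$. Worker $k$ broadcasts a message $X_k$ of $l_k$ bits, which is an arbitrary function of its local IVs.
\item \textbf{Reduce phase.} From $X=(X_1,\dots,X_K)$ and its local IVs, worker $k$ recovers $v_{q,w}$ for all $q\in\mathcal Q_k$ and $w\in[N]$. Recovery must be correct for all values of the IVs.
\end{itemize}
The communication load is $L=\sum_k l_k/(NQT)$. The following bound is known.

\begin{lemma}[{\cite[Lemma 1]{YLMA}}]\label{lem-known}
Let $d_{q,w}=|\mathcal A_q\setminus\mathcal D_w|$. Every scheme satisfies
$L\ge\frac1{NQ}\sum_{d_{q,w}>0}\frac{d_{q,w}}{r+d_{q,w}-1}$.
\end{lemma}

Each worker misses $N-M$ files, so
\begin{equation}\label{eq-count}
\sum_{w}|\mathcal A_q\setminus\mathcal D_w|=r(N-M)\qquad\text{for every } q .
\end{equation}
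Since $d_{q,w}\le r$, Lemma~\ref{lem-known} gives
\begin{equation}\label{eq-known}
L\ge\frac{r}{2r-1}\Big(1-\frac rK\Big).
\end{equation}
Thus, when $K/r\to\infty$, the load is at least $1/2-o(1)$, and it can tend to $1/2$ only if $r\to\infty$.

We call a scheme \emph{one-shot} if each bit that a worker must recover is a function of its local IVs and of a single message $X_k$, where $k$ may depend on the worker and on the bit. This includes the one-shot linear schemes of \cite{CWLW,ZWCW}. It is the analogue of the task-based codes of \cite{PW}.

\section{Preliminary: Decompositions of a Shift}\label{sec-prelim}
Let $\mathbb G_h$ be the group algebra over $\F_2$ of the additive group $\F_3^{h\times h}$. Its elements are formal binary sums of symbols $[A]$ with $A\in\F_3^{h\times h}$, multiplied by the rule $[A][A']=[A+A']$. This ring is commutative.

We use $\mathbb G_h$ to describe shifts of arrays. Let $\mathcal X=\F_3^{h\times m}$. The ring acts on arrays $f:\mathcal X\times\mathcal X\to\F_2^T$ by
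\begin{equation}\label{eq-action}
([A]f)(x,\Delta)=f(x+A\Delta,\Delta).
\end{equation}
In the scheme, $x$ names a team of workers and $\Delta$ is the offset to its partner team. The shift $[I_h]$ reaches all the way to the partner, and we want to express it through much shorter shifts.

A matrix $A$ \emph{occurs} in a row vector over $\mathbb G_h$ if $[A]$ appears in one of its entries. The \emph{width} of the row vector is the dimension of the sum of the row spaces of all matrices that occur in it. Equivalently, it is the codimension of their common kernel in $\F_3^h$.

\begin{definition}\label{def-decomp}
An \emph{$(\eta,\delta)$-decomposition} with parameters $(h,g)$ is an identity of $g\times g$ matrices over $\mathbb G_h$,
\begin{equation}\label{eq-decomp}
[I_h]\,\mathbf I_g=\mathbf P+\mathbf U\mathbf E ,
\end{equation}
in which $\mathbf E$ has at most $\eta g$ rows and every row of $\mathbf P$ has width at most $\delta h$. It is \emph{strong} if every row of $\mathbf E$ also has width at most $\delta h$.
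\end{definition}

\begin{example}\label{ex}
Let $g=h$, and let $\pi_j$ be the matrix whose only nonzero entry is a $1$ at position $(j,j)$. Take the single row $\mathbf E=([\pi_1],\dots,[\pi_h])$ and the single column $\mathbf U$ with entries $[I_h-\pi_j]$. Let $\mathbf P$ have zero diagonal and entries $\mathbf P(j,j')=[I_h-\pi_j+\pi_{j'}]$ for $j\ne j'$. The off-diagonal entries cancel in $\mathbf P+\mathbf U\mathbf E$, so \eqref{eq-decomp} holds. Every matrix occurring in row $j$ of $\mathbf P$ annihilates the $j$th unit vector. Hence this is a $(1/h,\,1-1/h)$-decomposition.
\end{example}

In this example the saving in width vanishes together with $\eta$. In fact both parameters can be made small at once. The proof is in Appendices~\ref{app-proj} and~\ref{app-decomp}.

\begin{lemma}\label{lem-decomp}
A strong $(\eta,\delta)$-decomposition exists for all $\eta,\delta>0$.
\end{lemma}

The map $[A]\mapsto[A^{\top}]$ is an automorphism of $\mathbb G_h$ that fixes $[I_h]$. So Lemma~\ref{lem-decomp} also holds when width is measured with column spaces. We call this the \emph{transposed version}.

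The proof of Lemma~\ref{lem-decomp} uses the following theorem on the bilinear complexity of field multiplication. See \cite{BP} for uniform bounds over $\F_3$ and \cite{Survey} for a survey.

\begin{lemma}[Chudnovsky and Chudnovsky \cite{CC}]\label{lem-CC}
There is an integer $c_0\ge1$ such that, for every $m\ge1$, there exist $\F_3$-linear maps $\alpha_j,\beta_j:\F_{3^m}\to\F_3$ and elements $\gamma_j\in\F_{3^m}$, $j\in[c_0m]$, with
$ab=\sum_j\alpha_j(a)\beta_j(b)\gamma_j$ for all $a,b\in\F_{3^m}$.
\end{lemma}

\section{Main Results}\label{sec-main}
Our first theorem is proved in Section~\ref{sec-scheme}.

\begin{theorem}[Achievability]\label{th-main}
For every $\eps\in(0,1)$ there is a constant $C=C(\eps)$ with the following property. Suppose that $r\mid K$ and $n=K/r\ge C$. In each of the following cases there is a $(K,r,r,N,Q=n)$ scheme with load $L\le\frac12+\eps$ and the stated number of files:
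\begin{itemize}
\item[(i)] if $r\ge C$, then $N\le n^{1+\eps}$;
\item[(ii)] if $r\ge n^{\eps}$, then $N\le Cn$.
\end{itemize}
Each worker reduces exactly one function. Each transmitted signal is an XOR of whole IVs, so the scheme works for every $T\ge1$.
\end{theorem}

The next theorem shows that the factor $C$ in the bound $N\le Cn$ must grow as $\eps\to0$. It does not assume that $r\mid K$ or that the encoders are linear. Its proof is in Appendix~\ref{app-converse}.

\begin{theorem}[Converse]\label{th-converse}
Every $(K,r,r,N,Q)$ scheme with $M$ files per worker satisfies
\[
L\ \ge\ \Big(1-\frac rK\Big)\Big(\frac12+\frac{e^{-3\sqrt M}}{2M}\Big)-\frac{r^2}{K}.
\]
\end{theorem}

\subsection{The File Number Needed for Asymptotic Optimality}

\begin{corollary}\label{cor}
Consider a sequence of pairs $(K,r)$ with $r\mid K$, $r\to\infty$ and $K/r\to\infty$, and let $s=r$.
\begin{itemize}
\item[(a)] There are asymptotically optimal schemes with $Q=K/r$ and $N=(K/r)^{1+o(1)}$. The exponent $1$ cannot be lowered.
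\item[(b)] Suppose also that $K^{\alpha}\le r=o(\sqrt K)$ for a fixed $\alpha>0$, and let $M_K\ge1$ be a given budget of files per worker. Asymptotically optimal schemes with $M\le M_K$ exist if and only if $M_K\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{th-main}(i) with $\eps\to0$ so slowly that $C(\eps)\le\min\{r,K/r\}$. The load tends to $1/2$ by \eqref{eq-known}, and $N\ge K/r$ holds for every scheme.

For (b), suppose that $M_K\to\infty$. Apply Theorem~\ref{th-main}(ii) with $\eps\to0$ so slowly that $C(\eps)\le\min\{M_K,K/r\}$. Eventually $\eps\le\alpha$, and then $r\ge(K/r)^\eps$. If instead $M_K$ is bounded along a subsequence, Theorem~\ref{th-converse} gives $\liminf L>1/2$ along that subsequence.
\end{proof}

The hypothesis $r=o(\sqrt K)$ in (b) cannot be weakened to $r=O(\sqrt K)$. Applied to the design of all pairs on an even number $N$ of points, the scheme of \cite{CWLW} has $K=\binom N2$, $r=N-1\sim\sqrt{2K}$ and $M=2$, and it is asymptotically optimal. So $\sqrt K$ is exactly the smallest order of $r$ at which bounded $M$ is possible.

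\subsection{Comparison with One-shot Delivery}
The following bound is also proved in Appendix~\ref{app-converse}.

\begin{proposition}\label{pro-oneshot}
Every one-shot $(K,r,r,N,Q)$ scheme has $L\ge1-Nr^3/K^2$.
\end{proposition}

Fix $\eps<1/4$ and a constant $r\ge C(\eps)$. To reach load $1/2+\eps$, one-shot delivery needs $\Omega(K^2)$ files, while Theorem~\ref{th-main}(i) uses at most $K^{1+\eps}$. For $r=K^{1/4}$, one-shot delivery needs $\Omega(K^{5/4})$ files, while Theorem~\ref{th-main}(ii) uses $O_\eps(K^{3/4})$. In both cases, a one-shot scheme with our number of files has load at least $1-o(1)$, so it gains asymptotically nothing over uncoded broadcast.

\section{New Scheme for Theorem \ref{th-main}}\label{sec-scheme}

\subsection{Teams and Cells}
Let $\lambda=\lceil5/\eps\rceil$. By Lemma~\ref{lem-decomp}, fix a strong $(1/\lambda,\eps/2)$-decomposition \eqref{eq-decomp}, taking the transposed version in case (i). Its parameters $(h,g)$ depend only on $\eps$.

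Let $m$ be the largest integer with $\lambda3^{hm}\le n$. Put $\mathcal X=\F_3^{h\times m}$, $n_0=|\mathcal X|$ and $c=\lfloor n/n_0\rfloor$. Then $n_0\le n/\lambda$ and $c<\lambda3^h$. Divide the workers into $n$ \emph{teams} of size $r$. Label $cn_0$ teams by the pairs $(i,x)\in[c]\times\mathcal X$. Fewer than $n_0$ teams remain unlabeled.

For a subgroup $\mathcal H$ of $\mathcal X$, an \emph{$\mathcal H$-cell} is a set of teams of the form $[c]\times(x+\mathcal H)$. The $\mathcal H$-cells partition the labeled teams. We choose a family $\mathfrak H$ of subgroups with the following property.
\begin{itemize}
\item[$(*)$] For each row of $\mathbf P$ or $\mathbf E$ and each $\Delta\in\mathcal X$, some $\mathcal H\in\mathfrak H$ contains $A\Delta$ for all matrices $A$ occurring in that row.
\end{itemize}
The two matrices have at most $2g$ rows in total. The choice of $\mathfrak H$ depends on the case.

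\emph{Case (i).} For each row, take the subgroup of all $x\in\mathcal X$ whose $m$ columns lie in the sum of the column spaces of the occurring matrices. This sum has dimension at most $\eps h/2$. Hence $|\mathfrak H|\le2g$, and $|\mathcal H|\le n^{\eps/2}$ for all $\mathcal H\in\mathfrak H$.

\emph{Case (ii).} For each row and each $\Delta$, take the subgroup generated by the elements $A\Delta$ in $(*)$. It lies in $\{A\Delta:A\in\F_3^{h\times h}\}$, so $|\mathcal H|\le3^{h^2}$. For a fixed row, it depends only on the columns of $\Delta$ modulo the common kernel, which has codimension at most $\eps h/2$. Hence $|\mathfrak H|\le2gn^{\eps/2}$.

Let $W=c\max_{\mathcal H\in\mathfrak H}|\mathcal H|$ and $M=\lambda Wg$. All subgroup orders are powers of $3$, so the size of every $\mathcal H$-cell with $\mathcal H\in\mathfrak H$ divides $W$. In case (i) we have $M\le\lambda^2g3^hn^{\eps/2}$, and in case (ii) we have $M\le\lambda^2g3^{h+h^2}$. If $C$ is large enough in terms of $\eps$, then $M\le n^\eps$ in case (i), $M\le C$ in case (ii), and in both cases
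\begin{equation}\label{eq-r}
r\ge\lambda|\mathfrak H|+1 .
\end{equation}
We use $N=Mn$ files, which is within the bounds of the theorem.

\subsection{The Three Phases}

$\bullet$ \textbf{Map phase:} Index the files by $(\gamma,a,b,j)$, where $\gamma$ is a team, $a\in[\lambda]$, $b\in[W]$ and $j\in[g]$. We say that this file \emph{belongs} to $\gamma$. Start from the placement in which each worker stores the $M$ files belonging to its team, and modify it as follows.

In each labeled team, appoint one \emph{$(\mathcal H,a)$-helper} for every $(\mathcal H,a)\in\mathfrak H\times[\lambda]$, using distinct workers. By \eqref{eq-r} this is possible, and every team has a worker who is not a helper. Call one such worker the \emph{leader} of the team.

For each $\mathcal H\in\mathfrak H$ and each $\mathcal H$-cell $\mathcal T$, partition $[W]$ into equal parts $\mathcal W_{\mathcal H,\gamma}$, $\gamma\in\mathcal T$. The $(\mathcal H,a)$-helper of $\gamma\in\mathcal T$ replaces its $Wg$ files $(\gamma,a,\cdot,\cdot)$ by the $Wg$ files
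\[
\{(\gamma',a,b,j):\ \gamma'\in\mathcal T,\ b\in\mathcal W_{\mathcal H,\gamma},\ j\in[g]\}.
\]
Both before and after this exchange, every file $(\gamma',a,\cdot,\cdot)$ with $\gamma'\in\mathcal T$ is stored by exactly one $(\mathcal H,a)$-helper in $\mathcal T$. No worker takes part in two exchanges. Hence each worker still stores exactly $M$ files, and each file is still stored by exactly $r$ workers. The placement has two further properties.
\begin{itemize}
\item[(P1)] A leader stores all files belonging to its team. Every other worker stores all of them, except possibly some that have one particular value of $a$.
\item[(P2)] For every $\mathcal H\in\mathfrak H$, every $\mathcal H$-cell $\mathcal T$ and every $(a,b)$, some worker stores all the files $(\gamma,a,b,j)$ with $\gamma\in\mathcal T$ and $j\in[g]$.
\end{itemize}

$\bullet$ \textbf{Shuffle phase:} There is one function for each team, and it is assigned to the $r$ workers of that team. Write $v^{a,b,j}_{\gamma',\gamma}$ for the IV of the function of team $\gamma'$ and the file $(\gamma,a,b,j)$. Call an ordered pair of teams \emph{regular} if both teams are labeled and their first coordinates differ.

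For $1\le i<i'\le c$ and $(a,b)\in[\lambda]\times[W]$, define column vectors $\mathbf f=(f_j)_{j\in[g]}$ and $\mathbf f'=(f'_j)_{j\in[g]}$ of arrays on $\mathcal X\times\mathcal X$ by
\[
f_j(x,\Delta)=v^{a,b,j}_{(i',\,x-\Delta),\,(i,\,x)},\qquad
f'_j(x,\Delta)=v^{a,b,j}_{(i,\,x+\Delta),\,(i',\,x)} .
\]
Matrices over $\mathbb G_h$ act on such vectors through \eqref{eq-action}.

\begin{delivery}\label{del}
The workers send three kinds of signals.
\begin{enumerate}
\item For all teams $\gamma,\gamma'$ and all $b,j$, the leader of $\gamma$ sends $\bigoplus_{a\in[\lambda]}v^{a,b,j}_{\gamma',\gamma}$.
\item For every pair $(\gamma',\gamma)$ that is not regular, the leader of $\gamma$ sends all $M$ values $v^{a,b,j}_{\gamma',\gamma}$ uncoded.
\item For all $i<i'$ and $(a,b)$, every value of every array in $\mathbf f'+\mathbf P\mathbf f$ and in $\mathbf E\mathbf f$ is sent once.
\end{enumerate}
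\end{delivery}

The leaders can form their signals by (P1). A signal of the third kind is given by a row of $\mathbf P$ or $\mathbf E$ and a point $(x,\Delta)$. It is an XOR of IVs of files $(\gamma,a,b,\cdot)$, where either $\gamma=(i',x)$, or $\gamma=(i,x+A\Delta)$ with $A$ occurring in that row. By $(*)$, these teams all lie in one $\mathcal H$-cell with $\mathcal H\in\mathfrak H$. By (P2), a single worker can form the signal from its local IVs.

$\bullet$ \textbf{Reduce phase:} By (P1) and the signals of the first kind, every worker obtains all IVs of all files belonging to its own team. From the signals of the third kind and \eqref{eq-decomp}, every worker computes
\[
(\mathbf f'+\mathbf P\mathbf f)+\mathbf U(\mathbf E\mathbf f)=\mathbf f'+[I_h]\mathbf f .
\]
The $j$th array of this vector takes at $(x,y-x)$ the value
\[
v^{a,b,j}_{(i,y),(i',x)}\oplus v^{a,b,j}_{(i',x),(i,y)} .
\]
So every worker knows $v^{a,b,j}_{\gamma',\gamma}\oplus v^{a,b,j}_{\gamma,\gamma'}$ for all regular pairs and all $a,b,j$. A worker of team $\gamma'$ knows the second term and recovers the first. The IVs that it needs for the other pairs are signals of the second kind. Hence every worker can compute its function.

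It remains to count the signals, each of which has $T$ bits. We have $NQ=Mn^2$. There are $Mn^2/\lambda$ signals of the first kind. At most $cn_0^2+2n_0n\le3n^2/\lambda$ pairs are not regular, so there are at most $3Mn^2/\lambda$ signals of the second kind. The number of signals of the third kind is at most
\[
\binom c2\,\lambda W\Big(1+\frac1\lambda\Big)g\,n_0^2\ \le\ \frac12\Big(1+\frac1\lambda\Big)Mn^2 .
\]
Therefore $L\le\frac12+\frac{9}{2\lambda}\le\frac12+\eps$. This proves Theorem~\ref{th-main}.\hfill$\square$

\section{Conclusion}\label{sec-conc}
When $r=s$ divides $K$ and both $r$ and $K/r$ tend to infinity, the least number of files in an asymptotically optimal scheme is $(K/r)^{1+o(1)}$. For $K^{\Omega(1)}\le r=o(\sqrt K)$, any number of files per worker that tends to infinity suffices, and no bounded number does.

These results are asymptotic. The constant $C(\eps)$ comes from an iterated construction and is far too large for practical use, and we have not determined the true dependence of $M$ on $\eps$. We also do not know whether load $1/2+\eps$ is attainable for all $\eps>0$ with \emph{both} $r$ and $M$ bounded in terms of $\eps$ as $K\to\infty$.

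\appendices

\section{Ternary Projections and a Binary Matrix of Low Rank}\label{app-proj}
Example~\ref{ex} rests on projections that annihilate one another and on the low rank of the all-ones matrix. Its projections have relative rank only $1/h$. Here we build a similar system whose projections have \emph{constant} relative rank. Let $p=1/(6c_0)$, with $c_0$ from Lemma~\ref{lem-CC}.

\begin{lemma}\label{lem-proj}
For every $\eta>0$ there are a nonempty finite set $\mathcal V$, an integer $d\ge1$, a matrix $B\in\F_2^{\mathcal V\times\mathcal V}$ and matrices $\pi_u\in\F_3^{d\times d}$, $u\in\mathcal V$, such that
\begin{enumerate}
\item $B(u,u)=1$ for all $u$, and $\operatorname{rank}B\le\eta|\mathcal V|$;
\item $\pi_u^2=\pi_u$ and $\operatorname{rank}\pi_u\ge pd$ for all $u$;
\item $\pi_{u'}\pi_u=0$ whenever $u\ne u'$ and $B(u,u')=1$.
\end{enumerate}
\end{lemma}

We need two auxiliary lemmas. A \emph{$t$-junta} is an $\F_2$-valued function that depends on at most $t$ coordinates of its argument. The first lemma is the argument of \cite{CLP}.

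\begin{lemma}\label{lem-CLP}
Let $t\le d$, and let $\mu:\F_2^d\to\F_2$ satisfy $\sum_u\mu(u)F(u)=0$ for every $t$-junta $F$. Then the matrix $(\mu(u+u'))_{u,u'}$ has rank at most $2^{d+1}e^{-t^2/(2d)}$.
\end{lemma}
\begin{proof}
Write $\mu$ as a multilinear polynomial. The coefficient of $\prod_{i\in\mathcal I}u_i$ is the sum of $\mu(u)$ over all $u$ that vanish outside $\mathcal I$. If $|\mathcal I|\ge d-t$, this condition on $u$ is a $t$-junta, so the coefficient is zero. Hence each monomial of $\mu(u+u')$ has degree at most $(d-t)/2$ in $u$ or in $u'$. Grouping the monomials by this factor of low degree bounds the rank by $2\sum_{i\le(d-t)/2}\binom di$. Hoeffding's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem-robust}
Let $m\ge1$, $\ell=3^{m-1}$, $\kappa=m\ell$ and $D=3c_0\kappa$. There are matrices $R_1,\dots,R_D\in\F_3^{\kappa\times\kappa}$ of rank at most one such that $I_\kappa$ lies in the span of any $D-\ell$ of them.
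\end{lemma}
\begin{proof}
The polynomials over $\F_{3^m}$ of degree less than $\ell$ form a space of dimension $\kappa$ over $\F_3$. For two such polynomials $\varphi,\psi$, let $\langle\varphi,\psi\rangle$ be the trace to $\F_3$ of the coefficient of degree $\ell-1$ in $\varphi\psi$. This bilinear form is nondegenerate. With the maps of Lemma~\ref{lem-CC}, define $3^mc_0m=D$ bilinear forms of rank at most one by
\[
R_{\theta,j}(\varphi,\psi)=\alpha_j(\varphi(\theta))\,\beta_j(\psi(\theta)),\qquad \theta\in\F_{3^m},\ j\in[c_0m].
\]
Delete any $\ell$ of these forms. At least $2\ell$ points $\theta$ keep all their forms. Since $\deg\varphi\psi\le2\ell-2$, interpolation at these points expresses the coefficient of degree $\ell-1$ as $\sum_\theta c_\theta\varphi(\theta)\psi(\theta)$, with constants $c_\theta\in\F_{3^m}$. Therefore
$\langle\cdot,\cdot\rangle=\sum_{\theta,j}\operatorname{Tr}(c_\theta\gamma_j)R_{\theta,j}$, where only undeleted forms appear. Now represent all the forms by matrices, and multiply each by the inverse of the matrix of $\langle\cdot,\cdot\rangle$.
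\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-proj}]
Take $R_1,\dots,R_D$ from Lemma~\ref{lem-robust}, with $m$ large, and let $t=\lfloor\ell/2\rfloor$. Define $\Phi(z)=\sum_iz_iR_i$ for $z\in\F_3^D$. Let $\mathcal C=\ker\Phi$, and fix $z^*$ with $\Phi(z^*)=I_\kappa$. Note that $z^*\notin\mathcal C$.

\emph{Step 1: every $\xi\in\mathcal C^\perp$ of Hamming weight at most $2t$ satisfies $\xi\cdot z^*=0$.} By Lemma~\ref{lem-robust} there is a vector $z$ that vanishes on the support of $\xi$ and has $\Phi(z)=I_\kappa$. Then $z^*-z\in\mathcal C$, so $\xi\cdot z^*=\xi\cdot z=0$.

\emph{Step 2: there is a set $\mathcal S\subseteq\mathcal C$ such that}
\begin{equation}\label{eq-junta}
F(z^*)=\sum_{z\in\mathcal S}F(z)\qquad\text{for every $t$-junta } F:\F_3^D\to\F_2 .
\end{equation}
Let $\mathcal F$ be the $\F_2$-span of the $t$-juntas, and let $F\in\mathcal F$ vanish on $\mathcal C$. Let $\omega\in\F_4$ have order $3$. Fourier expansion of each junta over $\F_4$ gives $F(z)=\sum_\xi c_\xi\,\omega^{\xi\cdot z}$, where $\xi$ ranges over the vectors of weight at most $t$. Group these vectors by their cosets modulo $\mathcal C^\perp$. Different cosets give different characters of $\mathcal C$, and these are linearly independent. So the coefficients $c_\xi$ sum to zero in each group. By Step 1, $\xi\cdot z^*$ is constant in each group. Hence $F(z^*)=0$.

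Thus, as a linear functional on $\mathcal F$, evaluation at $z^*$ vanishes on the common kernel of the evaluations at the points of $\mathcal C$. It is therefore a sum of some of these evaluations, which is \eqref{eq-junta}.

\emph{Step 3: the matrix $B$.} Let $d=2D$, so that $\kappa=pd$. Let $\mathcal V$ be the group of diagonal $d\times d$ matrices over $\F_3$ with diagonal entries $\pm1$. It is isomorphic to $\F_2^d$, coordinate by coordinate. Every element of $\F_3$ is a sum of two signs:
\[
0=1+(-1),\qquad 1=(-1)+(-1),\qquad -1=1+1 .
\]
Replacing each coordinate of $z$ by its pair of signs defines an injection $\iota:\F_3^D\to\mathcal V$. Put $u^*=\iota(z^*)$. Let $\mu:\mathcal V\to\F_2$ be the indicator of $\{u^*\iota(z):z\in\mathcal S\cup\{z^*\}\}$, and let $B(u,u')=\mu(uu')$. Since $u^*u^*=I_d$, the diagonal entries of $B$ equal $1$.

If $F$ is a $t$-junta on $\mathcal V$, then $z\mapsto F(u^*\iota(z))$ is a $t$-junta on $\F_3^D$. By \eqref{eq-junta}, $\mu$ satisfies the hypothesis of Lemma~\ref{lem-CLP}, so $\operatorname{rank}B\le2e^{-t^2/(2d)}|\mathcal V|$. Since $t^2/d=\Theta(3^m/m)$, this is at most $\eta|\mathcal V|$ for large $m$.

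\emph{Step 4: the projections.} Write each $R_i$ as a column vector times a row vector. Let $G\in\F_3^{\kappa\times d}$ list these columns, each twice in succession, and let $G'\in\F_3^{d\times\kappa}$ list the rows in the same way. Then $G\,\iota(z)\,G'=\Phi(z)$ for all $z$. Define $\pi_u=uG'Gu^*u$. We have
\[
\pi_{u'}\pi_u=u'G'\,\big(Gu^*u'uG'\big)\,Gu^*u .
\]
If $u'=u$, the bracket is $\Phi(z^*)=I_\kappa$, so $\pi_u^2=\pi_u$. Moreover $(Gu^*u)\,\pi_u\,(uG')=I_\kappa$, so $\pi_u$ has rank at least $\kappa=pd$. If $u'\ne u$ and $B(u,u')=1$, then $u^*u'u=\iota(z)$ for some $z\in\mathcal S$, and the bracket is $\Phi(z)=0$.
\end{proof}

\section{Proof of Lemma \ref{lem-decomp}}\label{app-decomp}
We say that a matrix over a ring has \emph{inner rank} at most $e$ if it can be written as $\mathbf U\mathbf E$, where $\mathbf E$ has at most $e$ rows. Inner rank is subadditive.

\subsection{Reducing the Width of $\mathbf P$}
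Taking $h=g=1$, $\mathbf P=[I_1]$ and an empty $\mathbf E$ gives an $(\eta,1)$-decomposition for every $\eta>0$. We show that an $(\eta/2,\delta)$-decomposition yields an $(\eta,(1-p)\delta)$-decomposition. Since $p$ is an absolute constant, induction then gives an $(\eta,\delta)$-decomposition for all $\eta,\delta>0$.

Let \eqref{eq-decomp} be an $(\eta/2,\delta)$-decomposition. Write $\mathbf P=\sum_A[A]P_A$, where $A$ ranges over $\F_3^{h\times h}$ and $P_A\in\F_2^{g\times g}$. Apply Lemma~\ref{lem-proj} with $\eta'=3^{-h^2}\eta/2$. For each $A$, define a $\mathcal V\times\mathcal V$ matrix over $\mathbb G_{hd}$ by
\[
\mathbf B_A(u,u')=B(u,u')\,[A\otimes(I_d-\pi_u+\pi_{u'})].
\]
This is $B$ multiplied on the left by the diagonal matrix with entries $[A\otimes(I_d-\pi_u)]$ and on the right by the diagonal matrix with entries $[A\otimes\pi_{u'}]$. So it has inner rank at most $\eta'|\mathcal V|$. All its diagonal entries equal $[A\otimes I_d]$. If $\mathbf B^\circ_A$ denotes its off-diagonal part, then in characteristic two
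\begin{equation}\label{eq-BA}
[A\otimes I_d]\,\mathbf I_{|\mathcal V|}=\mathbf B_A^\circ+\mathbf B_A .
\end{equation}
Apply the ring homomorphism $[A]\mapsto[A\otimes I_d]$ to \eqref{eq-decomp}, and denote the images of $\mathbf U,\mathbf E$ by $\widehat{\mathbf U},\widehat{\mathbf E}$. Taking the Kronecker product with $\mathbf I_{|\mathcal V|}$ and using \eqref{eq-BA}, we obtain
\[
[I_{hd}]\,\mathbf I_{g|\mathcal V|}=\sum_AP_A\otimes\mathbf B_A^\circ+\Big(\sum_AP_A\otimes\mathbf B_A+\widehat{\mathbf U}\widehat{\mathbf E}\otimes\mathbf I_{|\mathcal V|}\Big).
\]
The term in parentheses has inner rank at most $3^{h^2}g\eta'|\mathcal V|+\frac\eta2g|\mathcal V|=\eta g|\mathcal V|$.

Consider row $(j,u)$ of the first sum. Every matrix occurring in it has the form $A\otimes A'$, where $A$ occurs in row $j$ of $\mathbf P$ and $A'=I_d-\pi_u+\pi_{u'}$ with $\pi_{u'}\pi_u=0$. Then $A'\pi_u=0$. So the rows of all these matrices $A'$ lie in the left kernel of $\pi_u$, which has dimension at most $(1-p)d$. The rows of all these matrices $A$ lie in one space of dimension at most $\delta h$. The rows of $A\otimes A'$ lie in the tensor product of the two spaces. Hence the width is at most $(1-p)\delta\,hd$, as required.

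\subsection{Reducing the Width of $\mathbf E$}
Let $b=\lceil1/\delta\rceil$, and let \eqref{eq-decomp} be an $(\eta/b,\delta)$-decomposition. For $i\in[b]$, consider the ring homomorphism $\mathbb G_h\to\mathbb G_{bh}$ that puts $A$ in the $i$th diagonal block of an otherwise zero matrix. It turns \eqref{eq-decomp} into an identity $\mathbf J_i=\mathbf P_i+\mathbf U_i\mathbf E_i$, where $\mathbf J_1\otimes\dots\otimes\mathbf J_b=[I_{bh}]\,\mathbf I_{g^b}$. Telescoping gives
\[
[I_{bh}]\,\mathbf I_{g^b}=\mathbf P_1\otimes\dots\otimes\mathbf P_b+\sum_{i=1}^b\mathbf P_1\otimes\dots\otimes\mathbf P_{i-1}\otimes\mathbf U_i\mathbf E_i\otimes\mathbf J_{i+1}\otimes\dots\otimes\mathbf J_b .
\]
The matrices occurring in a row of $\mathbf P_1\otimes\dots\otimes\mathbf P_b$ are block diagonal, and each block contributes at most $\delta h$ to the width. So the width is at most $\delta bh$.

Since the ring is commutative, the $i$th summand is a left multiple of $\mathbf I_{g^{i-1}}\otimes\mathbf E_i\otimes\mathbf I_{g^{b-i}}$. Stack these $b$ matrices to form the new $\mathbf E$. It has at most $\eta g^b$ rows. Each row involves only one diagonal block, so its width is at most $h\le\delta bh$. We have obtained a strong $(\eta,\delta)$-decomposition with parameters $(bh,g^b)$.\hfill$\square$

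\section{Proofs of Theorem \ref{th-converse} and Proposition \ref{pro-oneshot}}\label{app-converse}
For a file $w$, let $\mathcal N_w$ be the set of workers that share a file with some worker of $\mathcal D_w$. In particular $\mathcal D_w\subseteq\mathcal N_w$. A worker stores $M$ files, each of these is stored by $r$ workers, and each of those stores $M$ files. Hence
\begin{equation}\label{eq-nbr}
|\{w:k\in\mathcal N_w\}|\le rM^2\qquad\text{for every worker }k .
\end{equation}

\subsection{Proof of Theorem \ref{th-converse}}
As in the converses of \cite{LMYA,YLMA}, we reveal the data of the workers one worker at a time and average over their order. The new point is a lower bound on the term $\Lambda$ below, which is usually discarded.

Let the IVs be independent and uniform, and measure entropy in units of $T$ bits. View the IVs as a matrix with rows $q$ and columns $w$. Give each worker $k$ an independent exponential time $\tau_k$ of mean $r$. All entropies are taken for fixed times, which are almost surely distinct, and $\Ex$ averages over the times. Put
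\[
\sigma_w=\min_{k\in\mathcal D_w}\tau_k,\qquad \rho_q=\min_{k\in\mathcal A_q}\tau_k .
\]

\emph{Step 1: the chain rule.} At time $\tau_k$, reveal first the columns $w$ with $\sigma_w=\tau_k$, and then the rows $q$ with $\rho_q=\tau_k$. Let $V_k$ denote these columns, and let $Y_k$ denote all IVs revealed strictly before $\tau_k$. The pair $(Y_k,V_k)$ contains all local IVs of worker $k$. Together with $X$, it therefore determines the rows revealed at $\tau_k$. The entries of these rows that were not yet revealed are those with $\sigma_w>\tau_k$. Since $X$ is a function of the IVs, the chain rule gives
\begin{equation}\label{eq-chain}
LNQ\ge H(X)=|\{(q,w):\rho_q<\sigma_w\}|+\Lambda,\qquad \Lambda=\sum_kI(X;V_k\mid Y_k).
\end{equation}
We have $\Pr(\rho_q<\sigma_w)=|\mathcal A_q\setminus\mathcal D_w|/|\mathcal A_q\cup\mathcal D_w|\ge|\mathcal A_q\setminus\mathcal D_w|/(2r)$. By \eqref{eq-count} and \eqref{eq-chain},
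\begin{equation}\label{eq-first}
LNQ\ge\tfrac12Q(N-M)+\Ex\Lambda .
\end{equation}

\emph{Step 2: reduction to single columns.} For $\mathcal J\subseteq\mathcal D_w$ and $\mathcal R\subseteq[Q]$, let
\[
\phi_w(\mathcal J,\mathcal R)=H\big((X_k)_{k\in\mathcal J}\ \big|\ \text{all columns except }w,\ (v_{q,w})_{q\in\mathcal R}\big).
\]
This function has three properties.
\begin{itemize}
\item[(F1)] $\phi_w(\mathcal J,\mathcal R\cup\mathcal R')\ge\phi_w(\mathcal J,\mathcal R)-|\mathcal R'|$, because each IV has entropy one.
\item[(F2)] If $\mathcal R$ is fixed and a random set $\mathcal J$ contains each worker of $\mathcal D_w$ with probability at least $\theta$, then the mean of $\phi_w(\mathcal J,\mathcal R)$ is at least $\theta\,\phi_w(\mathcal D_w,\mathcal R)$. This is Shearer's inequality. It follows by expanding both entropies with the chain rule in a fixed order.
\item[(F3)] $\phi_w(\mathcal D_w,\mathcal R)\ge|\{q\notin\mathcal R:\mathcal A_q\ne\mathcal D_w\}|$. Indeed, the other columns determine the messages and the local IVs of all workers outside $\mathcal D_w$. If $\mathcal A_q\ne\mathcal D_w$, one of these workers decodes $v_{q,w}$.
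\end{itemize}
Define
\[
\mathcal J_w=\{k\in\mathcal D_w:\sigma_{w'}\le\sigma_w\text{ for all }w'\in\mathcal Z_k\},\qquad \mathcal R_w=\{q:\rho_q<\sigma_w\}.
\]
Suppose that $\sigma_w=\tau_k$. The messages of the workers in $\mathcal J_w$ are functions of $(Y_k,V_k)$. The only entries of column $w$ in $Y_k$ are those in the rows $\mathcal R_w$. Thus
\[
I(X;V_k\mid Y_k)\ge H\big((X_{k'})_{k'\in\mathcal J_w}\mid Y_k\big)\ge\phi_w(\mathcal J_w,\mathcal R_w).
\]
At most $M$ files have $\sigma_w=\tau_k$, so
\begin{equation}\label{eq-Lambda}
\Lambda\ge\frac1M\sum_w\phi_w(\mathcal J_w,\mathcal R_w).
\end{equation}

\emph{Step 3: the distribution of $\mathcal J_w$.} Fix $w$. The time $\sigma_w$ has density $e^{-\tau}$, and we condition on $\sigma_w=\tau$. The earliest worker $k_0$ of $\mathcal D_w$ is uniform in $\mathcal D_w$, and the times outside $\mathcal D_w$ keep their distribution and are independent of $k_0$.

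Fix $k\in\mathcal D_w$. For $w'\in\mathcal Z_k$, put $\beta_{w'}=|\mathcal D_{w'}\setminus\mathcal D_w|/r$. Both sets have size $r$, so $\beta_{w'}=\Pr(k_0\notin\mathcal D_{w'})$. Given $k_0$, the event $\sigma_{w'}\le\tau$ is certain if $k_0\in\mathcal D_{w'}$. Otherwise it says that some worker of $\mathcal D_{w'}\setminus\mathcal D_w$ has time at most $\tau$, which has probability $1-e^{-\beta_{w'}\tau}$.

These events are decreasing in the independent times outside $\mathcal D_w$. By Harris's inequality \cite{Harris}, the probability of their intersection is at least the product of their probabilities. Averaging over $k_0$ and applying Jensen's inequality gives
\begin{equation}\label{eq-J}
\Pr(k\in\mathcal J_w\mid\sigma_w=\tau)\ge\exp\Big(\sum_{w'\in\mathcal Z_k:\ \beta_{w'}>0}\beta_{w'}\ln\big(1-e^{-\beta_{w'}\tau}\big)\Big)\ge e^{-M/\tau}.
\end{equation}
The last step uses $-\ln(1-e^{-y})\le1/(e^y-1)\le1/y$ for $y>0$.

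\emph{Step 4: separating $\mathcal J_w$ from $\mathcal R_w$.} Still conditioning on $\sigma_w=\tau$, write $\mathcal R_w=\mathcal R^{\rm in}\cup\mathcal R^{\rm out}$. Here $\mathcal R^{\rm in}$ is the union of the sets $\mathcal Q_k$ with $\tau_k<\tau$ and $k\in\mathcal N_w$, and $\mathcal R^{\rm out}$ is the corresponding union over $k\notin\mathcal N_w$.

The set $\mathcal J_w$ depends only on the times in $\mathcal N_w$, so it is independent of $\mathcal R^{\rm out}$. Each $q$ avoids $\mathcal R^{\rm out}$ with probability at least $e^{-\tau}$. Each worker has $\tau_k<\tau$ with probability at most $\tau/r$. Applying (F1), then (F2) with \eqref{eq-J}, and then (F3), we get
\[
\Ex\big[\phi_w(\mathcal J_w,\mathcal R_w)\mid\sigma_w=\tau\big]\ge e^{-M/\tau-\tau}\,|\{q:\mathcal A_q\ne\mathcal D_w\}|-\frac\tau r\sum_{k\in\mathcal N_w}|\mathcal Q_k| .
\]

\emph{Step 5: summation.} We integrate the last inequality against $e^{-\tau}$ and sum over $w$. We have $\int_0^\infty\tau e^{-\tau}d\tau=1$ and
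\[
\int_0^\infty e^{-2\tau-M/\tau}d\tau\ge e^{-\sqrt M}\int_{\sqrt M}^\infty e^{-2\tau}d\tau=\tfrac12e^{-3\sqrt M}.
\]
For each $q$, at most $M$ files have $\mathcal D_w=\mathcal A_q$. By \eqref{eq-nbr} and $\sum_k|\mathcal Q_k|=rQ$, we also have $\sum_w\sum_{k\in\mathcal N_w}|\mathcal Q_k|\le r^2M^2Q$. Hence \eqref{eq-Lambda} gives
\[
\Ex\Lambda\ge\frac{e^{-3\sqrt M}}{2M}\,Q(N-M)-rMQ .
\]
Substituting this into \eqref{eq-first}, dividing by $NQ$ and using $M/N=r/K$ proves the theorem.\hfill$\square$

\subsection{Proof of Proposition \ref{pro-oneshot}}
For each $q$, fix a worker $k_q\in\mathcal A_q$. Let $w$ be a file with $k_q\notin\mathcal N_w$, and consider one bit of $v_{q,w}$. Worker $k_q$ decodes it from its local IVs and one message $X_k$. Since $k_q$ does not store $w$, worker $k$ must store it. So $k$ and $k_q$ share no file. Setting all local IVs of $k_q$ to zero therefore changes neither $X_k$ nor the bit. Hence the bit is a function of $X_k$ alone.

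By \eqref{eq-nbr}, $X$ thus determines at least $Q(N-rM^2)$ whole IVs. It follows that $L\ge1-rM^2/N=1-Nr^3/K^2$.\hfill$\square$

\end{document}
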